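\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort]{natbib}
\usepackage[colorlinks]{hyperref}
\hypersetup{linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\operatorname*{\mathbb{E}}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\pos}{\mathsf{PoS}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\wel}{\mathsf{wel}}
\newcommand{\rev}{\mathsf{rev}}
\newcommand{\pval}{\mathsf{pval}}
\newcommand{\eps}{\varepsilon}

\title{With Uncertain Participation, Every Equilibrium of the Generalized Second-Price Auction Can Be Arbitrarily Inefficient for Value Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider generalized second-price (GSP) auctions among ROI-constrained value maximizers who choose a separate bid for each auction and do not know which rivals will be eligible. We prove that the price of stability is $0$. With three slots, commonly known values and independent eligibility, there are markets that have an equilibrium and in which every equilibrium, including every correlated one, obtains an arbitrarily small fraction of the optimal welfare.

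More generally, fix any strictly decreasing discount factors. Let $\delta$ be the ratio of the second to the first, and let $\theta$ be the smallest relative drop between consecutive later ones. If eligibility may be correlated, the best equilibrium can obtain only an $O(\delta+\theta)$ fraction of the optimum. This is tight up to a constant factor among markets that have an equilibrium satisfying a no-underbidding condition. Uncertainty is necessary: when eligibility is deterministic, there are always approximate correlated equilibria, of arbitrary accuracy and with suitable tie-breaking, that obtain nearly half of the optimum.
\end{abstract}

\section{Introduction}

The theoretical case for the generalized second-price (GSP) auction rests on two results about advertisers with quasi-linear utilities. Under complete information, GSP has an envy-free equilibrium that reproduces the VCG outcome~\citep{eos,varian}. Under uncertainty, every equilibrium without overbidding obtains at least $1/2.927$ of the optimal welfare~\citep{caragiannis}.

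Much of the bidding is now done by autobidders, which maximize value subject to a return-on-investment (ROI) constraint~\citep{abm,survey}. For such {\em value maximizers} the benchmark ratio is $1/2$. VCG guarantees it when nobody bids below her value~\citep{abm,dmmz}, and so does the first-price auction~\citep{liaw,fpa}. GSP also guarantees it if each bidder must scale all her values by a single multiplier of at least $1$~\citep{dmmz,shopping}. A single multiplier, however, need not be a best response in GSP. For unrestricted bids, \citet{source} showed that the price of anarchy can be $0$, and bounded it in terms of the discount factors of the slots.

A price of anarchy of $0$ does not by itself show that GSP is a poor choice for autobidders. GSP typically has many equilibria, and even the single-slot second-price auction has some with negligible welfare. It remained possible that a good equilibrium is always available, and that a platform only needs to steer the bidders to it. A platform that operates the autobidders is well placed to do so. This paper asks {\em whether any choice of equilibrium can make GSP approximately efficient for value maximizers}.

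\subsection{Our Results}

The answer depends on whether bidders know who their rivals are. We take the model of \citet{source}, with strictly decreasing discount factors $1=d_1>\dots>d_s>0$ shared by all auctions, and add one feature: the set of bidders eligible for an auction may be random. Values remain common knowledge. With $d_{s+1}=0$, let
\[
\delta=d_2,\qquad \theta=\min_{2\le r\le s}\Big(1-\frac{d_{r+1}}{d_r}\Big).
\]
A small $\delta$ means a cliff after the first slot. A small $\theta$ means a plateau somewhere below it.

Our main result (Theorem~\ref{thm:main}) is that for all such discount factors and every $\eps>0$, there is an instance that has an equilibrium and in which {\em every} equilibrium obtains at most a fraction
\[
\big(\sqrt\delta+\sqrt{(1+\delta)\theta}\big)^2+\eps
\]
of the optimal welfare. The bound covers mixed and correlated equilibria, all tie-breaking orders, and approximate equilibria whose error is below an instance-dependent threshold. Eligibility is independent across bidders when the minimum defining $\theta$ is attained at $r=2$, as it always is with three slots. So the price of stability is $0$ already with three slots and independent eligibility. The ROI constraints imply that equilibrium revenue is equally small. A similar collapse occurs in a single auction with one value maximizer among utility maximizers (Corollary~\ref{cor:one}).

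The dependence on the discount factors is tight up to a constant. Over instances that have an equilibrium satisfying a no-underbidding condition, and allowing correlated eligibility, the price of stability is $\Theta(\delta+\theta)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). Thus it is small exactly when there are both a cliff and a plateau. When $\delta\to0$ and $\theta/\delta\to0$, the guarantee of \citet{source} for the worst equilibrium is asymptotically all that can be guaranteed for the best one.

Finally, the result needs uncertainty. With deterministic eligibility there are approximate correlated equilibria of arbitrary accuracy that obtain nearly $1/2$ of the optimum, where the equilibrium specifies the tie-breaking. If every bidder has some uncontested value, there is an exact one that obtains $1/2$ (Theorem~\ref{thm:complete}).

These are worst-case statements. Our instances have many rarely eligible bidders, and the approximation error they tolerate is very small. We make no claim about coarse correlated equilibria.

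\subsection{Further Related Work}

The closest work is \citet{source}. In their hard instance a bidder of negligible value holds the first slot cheaply because the runner-up bids low. We start from this pattern. They exhibit one equilibrium in which it occurs, whereas we must force it in all equilibria. The first guarantee in Theorem~\ref{thm:lower} is a consequence of their analysis. Undominated bids of value maximizers were studied by \citet{robust}.

Uncertain entry in sponsored search was modeled by \citet{athey}, who show that uncertainty can remove the multiplicity of GSP equilibria; see also \citet{hashimoto} on equilibrium selection by noise. Random eligibility is essentially the case of $0/1$ quality factors in the model of \citet{caragiannis}. For utility maximizers, it is known that GSP may lack an efficient Bayes--Nash equilibrium~\citep{gomes}, and that its equilibria can have low revenue~\citep{lucier}. For those bidders, low prices cost at most a constant factor in welfare in the absence of overbidding.

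For uniform bidding, existence results that treat tie-breaking as part of the equilibrium appear in \citet{conitzer}, \citet{litang} and \citet{shopping}. \citet{bkk} combine Lagrange multipliers with equilibria of non-truthful single-item auctions for budgeted bidders. Theorem~\ref{thm:complete} joins these ideas with the envy-free bids of \citet{eos} and \citet{varian}. Best equilibria have been studied in other pacing models: \citet{anagnostides} prove that they are hard to approximate in second-price markets, and \citet{filos} obtain a constant price of stability for a pacing game. In simulations, \citet{empirical} find that finer non-uniform bidding lowers the welfare of GSP, although GSP still outperforms VCG on their data. Our result shows that the worst-case loss from non-uniform bidding is unbounded, whichever equilibrium is reached.

\section{Preliminaries}

\paragraph{Auctions with random eligibility.}
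There are finitely many bidders $i$ and auctions $j$. Each auction has $s\ge2$ slots with discount factors $1=d_1>\dots>d_s>0$, and $d_r=0$ for $r>s$. Bidder $i$ has a commonly known value $v_{i,j}\ge0$ in auction $j$, and submits a bid $b_{i,j}\in\bR_+$. The bids and a tie-breaking order rank all bidders in auction $j$. The words {\em above} and {\em below} refer to this ranking.

A set $E_j$ of eligible bidders is then drawn from a known distribution, independently of all bids and tie-breaking orders. The $r$-th highest eligible bidder $i$ receives value $d_rv_{i,j}$ and pays $d_r$ times the next eligible bid, or $0$ if there is none. Eligibility is {\em independent} if the events $\{i\in E_j\}$ are mutually independent. In \citet{source}, everyone is always eligible.

We write $S_t=\sum_{r\le t}d_r$, with $S_0=S_{-1}=0$, and $\theta_r=1-d_{r+1}/d_r$ for $r\le s$. We also set
\[
\delta=d_2,\qquad \theta=\min_{2\le r\le s}\theta_r,\qquad \tau=\min_{1\le r\le s}\theta_r=\min\{1-\delta,\theta\},\qquad \kappa=\frac{S_s}{S_{s-1}}\le1+\delta .
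\]

\paragraph{Value maximizers and equilibria.}
A {\em profile} is a joint distribution of all bids and tie-breaking orders. Let $V_i$ and $P_i$ be the expected total value and payment of bidder $i$. Let $\wel=\sum_iV_i$ and $\rev=\sum_iP_i$, and let $\opt$ be the expected welfare when the eligible bidders are ranked by value. We assume $\opt>0$.

A {\em deviation} of bidder $i$ replaces her bid vector by a possibly randomized function of it. We denote her resulting value and payment by $V_i'$ and $P_i'$, and consider only deviations with $P_i'<\infty$. For $\xi\ge0$, a profile is a {\em $\xi$-equilibrium} if for every bidder $i$,
\[
P_i\le V_i+\xi,\qquad\text{and}\qquad V_i'\le V_i+\xi\ \text{ for every deviation with }P_i'\le V_i'.
\]
An {\em equilibrium} is a $0$-equilibrium. This is a correlated notion. It includes the mixed Nash equilibria of \citet{source}, in which bids are independent and the tie-breaking order is fixed.

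\paragraph{Multipliers.}
We use the following form of Lagrangian duality, with the convention $1/\infty=0$.

\begin{lemma}\label{lem:dual}
In a $\xi$-equilibrium, each bidder $i$ has a multiplier $\alpha_i\in[1,\infty]$ such that no deviation increases $V_i-P_i/\alpha_i$ by more than $\xi$, and $(V_i-P_i)/\alpha_i\le\xi$.

Conversely, suppose that in some profile $V_i\le P_i<\infty$, and no deviation increases $V_i-P_i/\alpha$ for some finite $\alpha>1$. Then every deviation with $P_i'\le V_i'$ has $V_i'\le V_i$.
\end{lemma}
\begin{proof}
The pairs $(V_i',V_i'-P_i')$ form a convex set, since deviations can be mixed. This set is disjoint from $\{(x,y):x>V_i+\xi,\ y\ge0\}$. A separating line has a nonnegative normal, which we scale to $(1-\nu,\nu)$. Every deviation then satisfies
\[
V_i'-\nu P_i'\le(1-\nu)(V_i+\xi)\le V_i-\nu P_i+\xi,
\]
where the second inequality uses $P_i\le V_i+\xi$. For the trivial deviation, the first inequality gives $\nu(V_i-P_i)\le\xi$. Take $\alpha_i=1/\nu$. The converse follows from
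\[
(1-1/\alpha)V_i'\le V_i'-P_i'/\alpha\le V_i-P_i/\alpha\le(1-1/\alpha)V_i.\qedhere
\]
\end{proof}

We call $V_i-P_i/\alpha_i$ the {\em payoff} of $i$. It is a sum over auctions.

\paragraph{The gain from passing a rival.}
Fix an auction, omit its index, and fix the eligible set, the tie-breaking order and the bids of everyone except an eligible bidder $i$. Suppose $\ell$ is the $r$-th highest eligible bidder other than $i$. Let $c$ be the bid of the next such bidder, or $0$ if there is none. By moving from just below $\ell$ to just above $\ell$, bidder $i$ gains
\begin{equation}\label{eq:gain}
\Gamma_{i,\ell}=d_r\Big(v_i-\frac{b_\ell}{\alpha_i}\Big)-d_{r+1}\Big(v_i-\frac{c}{\alpha_i}\Big).
\end{equation}
Up to a term that does not depend on her bid, her payoff in the auction is the sum of $\Gamma_{i,\ell}$ over the eligible bidders $\ell$ below her. Since $0\le c\le b_\ell$,
\begin{equation}\label{eq:bounds}
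d_r\Big(\tau v_i-\frac{b_\ell}{\alpha_i}\Big)\ \le\ \Gamma_{i,\ell}\ \le\ (d_r-d_{r+1})\Big(v_i-\frac{b_\ell}{\alpha_i}\Big).
\end{equation}

\paragraph{Underbidding and the price of stability.}
By \eqref{eq:bounds} with $\alpha_i=1$, raising a smaller bid to $\tau v_{i,j}$ reduces neither the value of bidder $i$ nor her slack $V_i-P_i$, whatever the others do. We say that a profile has {\em no underbidding} if $b_{i,j}\ge\tau v_{i,j}$ almost surely for all $i$ and $j$. For a single slot this would be the usual assumption $b_{i,j}\ge v_{i,j}$.

The price of stability $\pos(d)$ is the infimum, over instances with discount factors $d$ that have an equilibrium with no underbidding, of the supremum of $\wel/\opt$ over {\em all} equilibria of the instance.

\section{Overview of the Argument}

\paragraph{Why one bad equilibrium is not enough.}
Suppose a bidder of low value holds the first slot, and her rivals bid little. A rival who is sure to come second can often raise her bid at no cost to herself. This raises the winner's price until the winner's ROI constraint binds, and the first slot then becomes contestable. Envy-free equilibria work in this way. Alternatively, a rival can take the first slot with a huge bid that nobody challenges. Both possibilities must be excluded, although the multipliers are endogenous and the bids may be correlated.

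\paragraph{Our approach.}
The main auction of our instance has one {\em generalist}, who is always eligible and has a tiny value, and many {\em specialists}, who are rarely eligible and have large values. Three effects combine.

First, two specialists occasionally meet. If both are below the generalist, they compete for two slots on the plateau, and passing the other is worth only a $\theta$ fraction of the better slot. So among specialists who are sure to lose the first slot, almost all must bid low.

Second, the specialists form many groups, whose values grow geometrically and whose contributions to the optimum are equal. Whatever the generalist is willing to pay, the groups far below that amount bid low, and the groups far above it are too rare to cost her much. Only a few groups are in between. Her ROI constraint therefore cannot bind until she is willing to outbid every group.

Third, each group competes internally in a separate auction of small value. This bounds most of the group's multipliers in terms of the total value it receives, so its low bids are also low relative to its true values.

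\section{Constructing a Market with No Good Equilibrium}\label{sec:instance}

This section and the next prove the main result.

\begin{theorem}\label{thm:main}
Fix discount factors $1=d_1>\dots>d_s>0$, an index $k\in\{2,\dots,s\}$, and $\eps>0$. There are an instance with random eligibility and a number $\xi_0>0$ with the following properties.
\begin{itemize}
\item The instance has an equilibrium with deterministic bids, uniformly random tie-breaking, and no underbidding.
\item Every $\xi$-equilibrium with $0\le\xi\le\xi_0$ satisfies
\[
\frac{\wel}{\opt}\le\big(\sqrt\delta+\sqrt{\kappa\theta_k}\big)^2+\eps .
\]
\end{itemize}
If $k=2$, eligibility is independent.
\end{theorem}

For example, with $d=(1,t,t-t^2)$ and $k=2$, the bound is at most $6t+\eps$.

\paragraph{Parameters.}
Let $\sigma=\sqrt{\kappa\theta_k\delta}$ and $a=1+\delta/\sigma$, so that
\begin{equation}\label{eq:target}
\delta+\sigma+\kappa\theta_ka=\big(\sqrt\delta+\sqrt{\kappa\theta_k}\big)^2 .
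\end{equation}
Take a small $\eta\in(0,1/2)$, write $z_g=(1+\eta)^g$, and set
\[
J=\Big\lceil\frac{16S_s}{d_s\eta^2}\Big\rceil,\qquad A=\frac{2\kappa(2+\sigma)}{\sigma},\qquad K=\Big\lceil\frac{64A}{\tau\eta^2}\Big\rceil,\qquad \Omega=\frac{8Az_K}{\tau}.
\]
Choose an integer
\[
N\ge\max\Big\{s+1,\ \frac{2(J+1)}{\eta\delta},\ \frac{2(J+2)\Omega}{\eta}\Big\}.
\]
The last parameter is $\lambda>0$, which is taken sufficiently small once all the others are fixed. Constants in $O(\cdot)$ may depend on the other parameters, but not on $\lambda$ or on the profile.

\paragraph{Bidders.}
Bidder $0$ is the generalist. Bidders $1,\dots,KN$ are the specialists, and group $g\in[K]$ consists of specialists $(g-1)N+1,\dots,gN$. There is also an {\em auxiliary group} of $N$ further bidders, of whom $k-2$ are called {\em blockers}. The blockers push competing specialists down to slots $k$ and $k+1$. For $k=2$ there are none, and the auxiliary group can be ignored.

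\paragraph{Auctions.}
There are three kinds of auctions. A bidder not mentioned in an auction has value $0$ there and is never eligible.
\begin{itemize}
\item {\em The main auction.} Specialist $i$ has value $v_i=(1+\eta)^{i/N}$ and is eligible independently with probability $e_i=\lambda/(Nv_i)$. The blockers have value $\Omega$, and are eligible exactly when at least two specialists are. The generalist is always eligible and has value
\[
v_0=K\lambda\big((1+\eta)^4\kappa\theta_ka+3\eta\big).
\]
\item {\em Group auctions.} Each of the $K+1$ groups has an auction in which all its members are eligible, each with value $u=\sigma\lambda/S_s$. This auction always generates welfare $\sigma\lambda$.
\item {\em Private auctions.} Each bidder $i\ne0$ has an auction in which she alone is eligible, with a value $\pi_i\ge0$ specified in Lemma~\ref{lem:exist}. These auctions serve only to balance the ROI constraints.
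\end{itemize}
In the main auction, some specialist is eligible with probability at most $K\lambda$, and the blockers are eligible with probability $O(\lambda^2)$. Counting only the events in which exactly one specialist is eligible gives
\begin{equation}\label{eq:opt}
\opt\ge K\lambda(1-K\lambda).
\end{equation}

\begin{lemma}\label{lem:exist}
One can choose $\pi_i=O(\lambda^2)$ for the specialists, and $\pi_i=\delta\lambda/N+O(\lambda^2)$ for the auxiliary bidders, so that the first property in Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
We specify bids under which every bidder $i\neq0$ maximizes her payoff for the multiplier $a$ in every auction. We then choose $\pi_i$ so that $V_i=P_i$.

\paragraph{Bids in the main auction.}
The generalist bids $2a\Omega$, and specialist $i$ bids $\theta_kav_i$. Label the blockers $2,\dots,k-1$. Let $\bar c$ be the expected highest bid of an eligible specialist, given that at least two are eligible, and let $U=d_{k-1}(a\Omega-\bar c)>0$. Blocker $r$ bids $\beta_r=a\Omega-U/d_{r-1}$. These bids decrease strictly in $r$, and if $k>2$,
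\[
a\Omega>\beta_2\ge\beta_{k-1}\ge\theta_{k-2}\,a\Omega\ge\tau a\Omega>az_K .
\]
So the generalist is ranked first, then the blockers in order, then the specialists by value.

\paragraph{Specialists.}
By \eqref{eq:bounds}, a specialist cannot gain from passing a blocker or the generalist. Suppose specialists $i$ and $\ell$ are both eligible. With conditional probability $1-O(\lambda)$ no other specialist is, and then $r=k$ and $c=0$ in \eqref{eq:gain}. The conditional expectation of $\Gamma_{i,\ell}$ is therefore
\[
d_k\theta_k(v_i-v_\ell)+O(\lambda).
\]
For small $\lambda$ this is positive when $\ell<i$ and negative when $\ell>i$. So the position of $i$ is optimal.

\paragraph{Blockers.}
By \eqref{eq:bounds}, a blocker weakly prefers to be above all specialists and below the generalist. Given that the blockers are eligible, each of the slots $2,\dots,k-1$ at its current price gives her expected payoff $U/a$. She can move down among these slots only at the current price, and up only at a higher price. So her position is optimal too.

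\paragraph{The remaining auctions.}
In a group auction every member bids $au$. Since $N\ge s+1$, any slot that a member can obtain costs $au$ per unit of discount, so every bid gives payoff $0$. With uniformly random tie-breaking, each member's expected payment there exceeds her expected value by $(a-1)\sigma\lambda/N=\delta\lambda/N$. In her private auction, bidder $i$ bids $\pi_i$ and pays nothing.

Let $m_i$ be her expected value minus her expected payment in the main auction, and set $\pi_i=\delta\lambda/N-m_i$. For a specialist, $m_i\le e_iv_i\delta=\delta\lambda/N$ and $m_i=\delta\lambda/N-O(\lambda^2)$. For an auxiliary bidder, $|m_i|=O(\lambda^2)$. Thus each $\pi_i$ is nonnegative and has the claimed size. Moreover $V_i=P_i$, so the equilibrium conditions for $i\ne0$ follow from Lemma~\ref{lem:dual}.

Finally, the generalist always gets the first slot, so she cannot increase her value $v_0$. She pays at most $\sum_ie_i\theta_kav_i+O(\lambda^2)=K\lambda\theta_ka+O(\lambda^2)\le v_0$. For small $\lambda$, every bid is at least $\tau$ times the corresponding value.
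\end{proof}

\section{Bounding the Welfare of All Equilibria}\label{sec:all}

Fix the instance, an arbitrary $\xi$-equilibrium, and multipliers as in Lemma~\ref{lem:dual}. Call a quantity {\em negligible} if it is at most $C\xi$, where $C$ depends only on the instance. Throughout, $\xi\le\xi_0$, where $\xi_0$ is taken sufficiently small after $\lambda$ has been fixed. For exact equilibria, ``negligible'' simply means zero.

In each group $g\in[K]$, set aside $J$ members with the largest multipliers, and call the others {\em ordinary}. The first lemma says that a group which receives little value cannot have many large multipliers.

\begin{lemma}\label{lem:sink}
Let $Y\in\{2+\sigma,\ (1+\eta)(\delta+\sigma)\}$. If the members of a group $g\in[K]$ receive total value at most $Y\lambda$, then each ordinary member has $\alpha_i\le(1+\eta)\kappa Y/\sigma$.
\end{lemma}
\begin{proof}
Let $\bar\alpha=(1+\eta)\kappa Y/\sigma$ and $\zeta=\eta/4$. If the claim fails, then $J$ members have multipliers above $\bar\alpha$. One of them, say $i$, receives expected value at most $uS_s/J\le ud_s\zeta^2$ in the group auction. Her payoff there is no larger.

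Let $y=(1-\zeta)\bar\alpha u$, and let $q$ be the probability that fewer than $s$ other members bid at least $y$ in the group auction. Suppose $i$ always bids $y$ there. Her payoff is then never negative, and with probability at least $q$ it is at least $d_s(u-y/\alpha_i)\ge d_s\zeta u$. By Lemma~\ref{lem:dual}, $q\le\zeta+\xi/(d_s\zeta u)$.

With probability at least $1-q$, each of the first $s-1$ slots is priced at $y$ or more per unit of discount. Up to a negligible amount, the group therefore pays at least
\[
(1-\zeta)yS_{s-1}=(1-\eta/4)^2(1+\eta)Y\lambda .
\]
But the group pays at most $Y\lambda+N\xi$, and $(1-\eta/4)^2(1+\eta)>1$. This is a contradiction for small $\xi_0$.
\end{proof}

A group of specialists receives total value at most $\lambda+\sigma\lambda+O(\lambda^2)\le(2+\sigma)\lambda$. Hence
\begin{equation}\label{eq:A}
\alpha_i\le A\qquad\text{for every ordinary specialist }i.
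\end{equation}

From now on, bids and ranks refer to the main auction, and $w_i=\alpha_iv_i\in(0,\infty]$. The next lemma says that a bidder outranks bids far below $w_i$, and is outranked by bids far above $w_i$.

\begin{lemma}\label{lem:order}
Let $i\ne\ell$ be any two bidders among the generalist, the specialists and the blockers, and let $0<x<\infty$.
\begin{itemize}
\item[(a)] If $x\le\tau w_i/2$, then $\Pr[b_\ell<x\text{ and $\ell$ is above $i$}]$ is negligible.
\item[(b)] If $x\ge2w_i$, and $F$ is the event that $b_\ell>x$ and $\ell$ is below $i$, then $\bE[b_\ell\mathbf 1_F]/\alpha_i$ and $\Pr[F]$ are negligible.
\end{itemize}
\end{lemma}
\begin{proof}
There is $p>0$, depending only on the instance, such that with probability at least $p$ both bidders are eligible and exactly two specialists are. In that event $k+1$ bidders are eligible, so $r\le k$ in \eqref{eq:gain}. This gives $d_r\ge d_k$ and $d_r-d_{r+1}\ge\tau d_k$. Recall that eligibility is independent of the ranking.

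For (a), let $i$ replace $b_i$ by $\max\{b_i,x\}$. Each eligible rival she newly passes bids at most $x$, and by \eqref{eq:bounds} contributes a gain of at least $d_r\tau v_i/2\ge0$. On the event in (a) she passes $\ell$. Her expected gain is therefore at least $pd_k\tau v_i/2$ times the probability of that event. By Lemma~\ref{lem:dual}, this gain is at most $\xi$.

For (b), let $i$ replace $b_i$ by $\min\{b_i,x\}$. Each eligible rival $h$ whom she no longer passes bids at least $x\ge2w_i$, so \eqref{eq:bounds} gives
\[
\Gamma_{i,h}\le-(d_r-d_{r+1})\frac{b_h}{2\alpha_i}\le0 .
\]
On $F$ she no longer passes $\ell$. Hence $p\tau d_k\bE[b_\ell\mathbf 1_F]/(2\alpha_i)\le\xi$. This also bounds $\Pr[F]$, because $b_\ell/\alpha_i>2v_i$ on $F$.
\end{proof}

Say that a group $g\in[K]$ is {\em outmatched} if $w_0\ge8Az_g/\tau$. We show that such a group receives little value and bids low.

\begin{lemma}\label{lem:low}
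An outmatched group $g$ receives total value at most $(1+\eta)(\delta+\sigma)\lambda$. Moreover, except with negligible probability, at most $J+2$ of its members bid more than
\[
x_g=(1+\eta)^3\kappa\theta_ka\,z_g .
\]
\end{lemma}
\begin{proof}
Let $y=2Az_g$. We use the group's loss of the first slot to improve \eqref{eq:A}, and then use the plateau.

\paragraph{The group loses the first slot.}
By \eqref{eq:A}, $y\ge2w_i$ for every ordinary member $i$. If two ordinary members bid more than $y$, then the event in Lemma~\ref{lem:order}(b) occurs, with the higher ranked one as $i$. So except with negligible probability, at most one ordinary member bids more than $y$.

Let $H$ be the event that every member who bids at most $y$ is below the generalist and all blockers. We have $2y\le\tau w_0/2$ and $2y\le\tau\Omega/2$. Lemma~\ref{lem:order}(a) with $x=2y$ shows that $H$ fails with negligible probability.

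Thus, except with negligible probability, at most $J+1$ members are above the generalist. Given the ranking, each of these receives expected value at most $\lambda/N$ in the main auction, and each other member receives at most $\delta\lambda/N$. Including the other auctions, and up to a negligible amount, the group receives at most
\[
\delta\lambda+\frac{(J+1)\lambda}{N}+\sigma\lambda+O(\lambda^2)\le\Big(\delta+\frac{\eta\delta}2+\sigma\Big)\lambda+O(\lambda^2).
\]
This proves the first claim. Since $(\delta+\sigma)/\sigma=a$, Lemma~\ref{lem:sink} now gives
\[
w_i\le\bar w:=(1+\eta)^2\kappa az_g\qquad\text{for every ordinary member }i.
\]
Note that $x_g=(1+\eta)\theta_k\bar w$.

\paragraph{The group bids low.}
If $x_g\ge y$, the second claim has already been proved. Otherwise, let an ordinary member $i$ lower her bid to $x_g$ whenever $b_i\in(x_g,y]$. Lowering a bid never increases the payment, so this loses at most $v_i$ in any outcome. Her expected loss outside $H$ is therefore negligible.

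Now fix bids and a tie-breaking order in $H$ with $b_i\in(x_g,y]$. Let $\ell$ be a rival whom $i$ no longer passes. Then $b_\ell\ge x_g$, and $\ell$ is below the generalist and all blockers, so $\ell$ is a specialist. Condition on $i$ and $\ell$ being eligible. With probability at least $1-K\lambda$ no other specialist is eligible. In that case $r=k$ and $c=0$ in \eqref{eq:gain}, and
\[
\alpha_i\Gamma_{i,\ell}=d_k(\theta_kw_i-b_\ell)\le-\eta d_k\theta_k\bar w .
\]
In all cases $\alpha_i\Gamma_{i,\ell}\le\bar w$, by \eqref{eq:bounds}. For small $\lambda$, the conditional expectation of $\Gamma_{i,\ell}$ is thus at most $-\eta d_k\theta_k\bar w/(2A)$.

So on $H$, every rival whom $i$ lets past increases her expected payoff by at least a positive constant that depends only on the instance. By Lemma~\ref{lem:dual}, the probability that $H$ holds and she lets someone past is negligible. If two ordinary members bid in $(x_g,y]$, then this deviation by the higher ranked one lets the other past. Hence, except with negligible probability, at most one ordinary member bids in $(x_g,y]$. Adding one ordinary member who bids more than $y$, and the $J$ members set aside, gives the second claim.
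\end{proof}

It remains to show that no group can stop the generalist.

\begin{lemma}\label{lem:all}
Every group $g\in[K]$ is outmatched.
\end{lemma}
\begin{proof}
Suppose not. Then $w_0<\Omega$, so $\alpha_0<\Omega/v_0$. By Lemma~\ref{lem:dual}, the generalist's slack $V_0-P_0$ is negligible. She is the only eligible bidder with probability at least $1-K\lambda$. Hence, up to a negligible amount,
\begin{equation}\label{eq:spend}
P_0\ge(1-K\lambda)v_0=v_0-O(\lambda^2).
\end{equation}

On the other hand, her payment is at most the sum of the eligible bids below her. Apply Lemma~\ref{lem:order}(b) with $i=0$ and $x=2w_0$. Since $\alpha_0<\Omega/v_0$, bids exceeding $2w_0$ contribute a negligible amount to the expectation of this sum. The remaining bids of blockers contribute $O(\lambda^2)$. So, again up to a negligible amount,
\[
P_0\le\sum_{\ell=1}^{KN}e_\ell\,\bE\big[\min\{b_\ell,2w_0\}\big]+O(\lambda^2).
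\]
A member $\ell$ of group $g$ has $e_\ell\le(1+\eta)\lambda/(Nz_g)\le\lambda/N$. We split the sum by groups.
\begin{itemize}
\item By Lemma~\ref{lem:low}, and up to a negligible amount, an outmatched group contributes at most
\[
\frac{(1+\eta)\lambda}{z_g}\,x_g+(J+2)\frac{\lambda}{N}\cdot2\Omega\le\big((1+\eta)^4\kappa\theta_ka+\eta\big)\lambda .
\]
\item Any other group contributes at most $2(1+\eta)\lambda w_0/z_g$. For these groups, the numbers $w_0/z_g$ are below $8A/\tau$ and decrease geometrically with ratio $1/(1+\eta)$. Together these groups contribute at most
\[
2(1+\eta)\lambda\cdot\frac{8A}{\tau}\cdot\frac{1+\eta}{\eta}\le\frac{64A\lambda}{\tau\eta}\le\eta K\lambda .
\]
\end{itemize}
By the definition of $v_0$, we get $P_0\le v_0-\eta K\lambda+O(\lambda^2)$ up to a negligible amount. This contradicts \eqref{eq:spend} when $\lambda$, and then $\xi_0$, are small.
\end{proof}

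\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:exist} gives the first property. For $k=2$ there are no blockers, so eligibility is independent.

For the second property, Lemmas~\ref{lem:low} and~\ref{lem:all} show that the specialists receive total value at most $K(1+\eta)(\delta+\sigma)\lambda$. The generalist receives at most $v_0$, and the auxiliary group at most $(\delta+\sigma)\lambda+O(\lambda^2)$. By \eqref{eq:opt} and $1/K\le\eta$,
\[
\frac{\wel}{\opt}\le(1+2\eta)(\delta+\sigma)+(1+\eta)^4\kappa\theta_ka+3\eta+O(\lambda).
\]
By \eqref{eq:target}, the claim follows on choosing first $\eta$, then $\lambda$, and then $\xi_0$ sufficiently small.
\end{proof}

\paragraph{One value maximizer is enough.}
The group auctions were used only to bound the specialists' multipliers. They are unnecessary if the specialists are utility maximizers, for whom the equilibrium condition is that no deviation increases $V_i-P_i$.

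\begin{corollary}\label{cor:one}
For $d$, $k$ and $\eps$ as in Theorem~\ref{thm:main}, there is a single GSP auction with random eligibility, in which one bidder is a value maximizer and all others are utility maximizers, such that an equilibrium exists and every equilibrium satisfies $\wel\le(\delta+\theta_k+\eps)\,\opt$. If $k=2$, eligibility is independent.
\end{corollary}
\begin{proof}
Keep the parameters $J,A,K,\Omega,N$ and only the main auction. Make the specialists and blockers utility maximizers, and set $v_0=K\lambda((1+\eta)^4\theta_k+3\eta)$. The verification in Lemma~\ref{lem:exist} shows that its main-auction bids, with $a$ replaced by $1$, form an equilibrium.

In any equilibrium, each bidder $i\ne0$ maximizes her payoff for $\alpha_i=1$. This replaces both uses of Lemma~\ref{lem:sink}, giving \eqref{eq:A} and $w_i\le(1+\eta)^2z_g$. The proofs of Lemmas~\ref{lem:order}--\ref{lem:all} then apply with $\kappa a$ replaced by $1$, and without the contributions of the other auctions. Each group receives at most $(1+\eta)\delta\lambda$, so $\wel\le v_0+K(1+\eta)\delta\lambda$. Conclude by \eqref{eq:opt}.
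\end{proof}

\section{Tightness in the Discount Factors}

We now show that both the cliff and the plateau are needed. The first guarantee below follows from Lemma~1 of \citet{source}, applied to each eligible set. We include a short direct proof, which uses their idea of comparing with truthful bidding.

\begin{theorem}\label{thm:lower}
In any instance, with any distribution of eligibility:
\begin{itemize}
\item every equilibrium satisfies $\wel\ge\frac{\delta}{1+\delta+\delta^2}\,\opt$;
\item every equilibrium with no underbidding satisfies $\wel\ge\frac{\tau}{1+\tau}\,\opt$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix an auction, its bids, its tie-breaking order and its eligible set. For $x\ge0$, let $t=t(x)$ be the number of eligible bidders with value greater than $x$. The optimal welfare of this realization is $\int_0^\infty S_t\,dx$.

For the first claim, let $h=h(x)$ be the number of eligible bids greater than $x$. The payments add up to $\int S_{h-1}\,dx$. An eligible bidder with value greater than $x$ who unilaterally bids her value gets position $h+1$ or better. So the values obtained by these unilateral deviations add up to at least $\int t\,d_{h+1}\,dx$. We claim that
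\[
t\,d_{h+1}/\delta+(1+\delta)S_{h-1}\ge S_t .
\]
If $h\le1$, the first term is at least $t\ge S_t$. If $h\ge2$, then $(1+\delta)S_{h-1}\ge S_h$, and $S_h+t\,d_{h+1}\ge S_t$.

Integrating, taking expectations and summing over auctions gives $\opt\le\pval/\delta+(1+\delta)\rev$, where $\pval$ is the sum over bidders of the expected value from deviating to truthful bids. Truthful bids satisfy the ROI constraint, so $\pval\le\wel$. Also $\rev\le\wel$, and the first claim follows.

For the second claim, let $h=h(x)$ instead count the eligible bids greater than $\tau x$. The payments add up to $\tau\int S_{h-1}\,dx$. The $t$ bidders with value greater than $x$ are among the first $h$. If $t\ge1$, their discount factors add up to at least $d_h$, and $d_h+S_{h-1}=S_h\ge S_t$. Integrating gives $\opt\le\wel+\rev/\tau\le(1+1/\tau)\wel$.
\end{proof}

\begin{corollary}\label{cor:tight}
For all strictly decreasing discount factors with $s\ge2$, and allowing correlated eligibility,
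\[
\frac{\delta+\theta}{10}\ \le\ \max\Big\{\frac{\delta}{1+\delta+\delta^2},\frac{\tau}{1+\tau}\Big\}\ \le\ \pos(d)\ \le\ \big(\sqrt\delta+\sqrt{\kappa\theta}\big)^2\ \le\ 3(\delta+\theta).
\]
If $\theta=\theta_2$, the same bounds hold for independent eligibility.
\end{corollary}
\begin{proof}
The two middle inequalities are Theorem~\ref{thm:lower} and Theorem~\ref{thm:main} with $\theta_k=\theta$. The last follows from the Cauchy--Schwarz inequality and $\kappa\le2$. For the first, the maximum is at least $\max\{\delta/3,\tau/2\}\ge(\delta+\tau)/5$, and $\delta+\tau=\min\{1,\delta+\theta\}\ge(\delta+\theta)/2$.
\end{proof}

As $\delta,\theta\to0$, the two middle bounds are within a factor $4+o(1)$ of each other. They agree asymptotically if in addition $\theta/\delta$ tends to $0$ or to $\infty$.

\section{The Role of Uncertainty}

Our last result shows that when the bound in Theorem~\ref{thm:main} is below $1/2$, no instance with deterministic eligibility has the second property of that theorem.

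\begin{theorem}\label{thm:complete}
Suppose the sets $E_j$ are deterministic. For every $\xi>0$ there is a $\xi$-equilibrium with no underbidding and $\wel\ge\opt/(2+\xi)$. If every bidder has positive value in some auction where she alone is eligible, then there is an exact equilibrium with no underbidding and $\wel\ge\opt/2$. In both cases the bids and tie-breaking orders may be correlated.
\end{theorem}
\begin{proof}
We find multipliers that balance the ROI constraints at VCG prices, and then implement these prices by envy-free GSP bids.

\paragraph{Choosing the multipliers.}
Let $0<\gamma\le\min\{\xi,\xi/\opt\}$, and let $v_{\min}$ be the smallest positive value. Choose $\Lambda>1+\gamma$ with $(1-\delta)\Lambda v_{\min}>(1+\gamma)\opt$. Consider vectors $\alpha$ with entries in $[1+\gamma,\Lambda]$. In auction $j$, sort the weights $\alpha_iv_{i,j}$ of the eligible bidders as $w_1\ge w_2\ge\cdots$, padded with zeros. Price position $r$ at
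\[
p_r=\sum_{q\ge r}(d_q-d_{q+1})w_{q+1}.
\]
Let $\mu$ specify, for each auction $j$, a distribution over orderings of $E_j$. Assigning positions by $\mu$ at these prices gives values $V_i$ and payments $P_i$ that are continuous in $(\alpha,\mu)$.

Map $(\alpha,\mu)$ to the set of pairs $(\alpha',\mu')$ such that each $\alpha_i'$ maximizes $\alpha_i'(V_i-P_i)$ over $[1+\gamma,\Lambda]$, and $\mu'$ is supported on orderings that sort the weights of $\alpha$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At the fixed point $P_i\le\alpha_iV_i$, because $p_r\le d_rw_r$. Moreover, $P_i>V_i$ implies $\alpha_i=1+\gamma$, and $P_i<V_i$ implies $\alpha_i=\Lambda$. In particular, $P_i\le(1+\gamma)V_i\le V_i+\xi$ for every $i$.

\paragraph{Choosing the bids.}
In each auction, draw an ordering from $\mu$ and use it to break ties. For $r\le s$, the bidder in position $r+1$ bids $p_r/d_r$. Every other bidder bids her weight. Indexing bids by position, we have $b_{s+1}=w_{s+1}$ and $b_{r+1}=\theta_rw_{r+1}+(1-\theta_r)b_{r+2}$ for $r<s$. By induction from the bottom, the bids are nonincreasing and $\tau w_r\le b_r\le w_r$. So there is no underbidding, and GSP produces the drawn ordering at the prices $p_r$.

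For any weight $w$,
\[
(d_rw-p_r)-(d_{r+1}w-p_{r+1})=(d_r-d_{r+1})(w-w_{r+1}).
\]
Hence each bidder's own position maximizes $d_rw-p_r$ for her weight $w$. A deviating bidder can obtain position $r$ only by paying at least $p_r$. So no deviation increases $V_i-P_i/\alpha_i$.

If $P_i\ge V_i$, Lemma~\ref{lem:dual} shows that no deviation satisfying the ROI constraint increases $V_i$. If $P_i<V_i$, then $\alpha_i=\Lambda$. In this case $i$ has the strictly largest weight wherever she is eligible and has positive value. Otherwise that auction would have $p_1\ge(1-\delta)\Lambda v_{\min}>(1+\gamma)\opt\ge\rev$, which is impossible. She therefore already receives the largest possible value. The profile is a $\xi$-equilibrium.

\paragraph{Bounding the welfare.}
In a realization of one auction, let $t$ and $h\ge t$ count the eligible values and weights greater than $x$, respectively. The payments add up to $\int\sum_{r\le h}(d_r-d_h)\,dx$. When $t\ge1$, the $t$ bidders with value greater than $x$ have total discount at least $t\,d_h$, and $t\,d_h+\sum_{r\le h}(d_r-d_h)\ge S_t$. Hence $\opt\le\wel+\rev\le(2+\gamma)\wel$.

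Finally, suppose every bidder receives a value of at least $\pi>0$ for free, and choose $\gamma<\pi/\opt$. If $\alpha_i=1+\gamma$, then $P_i\le(1+\gamma)(V_i-\pi)<V_i$. So $P_i>V_i$ never occurs, the equilibrium is exact, and $\opt\le\wel+\rev\le2\,\wel$.
\end{proof}

\paragraph{Comparison with other formats.}
Random eligibility does not harm the usual guarantees of $1/2$, because the inequalities behind them hold for each eligible set. The last computation shows that VCG obtains $\opt/2$ whenever the ROI constraints hold and bids are at least values. The second part of the proof of Theorem~\ref{thm:lower}, with $1$ in place of $\tau$, shows the same for GSP, which covers uniform bidding. In the generalized first-price auction, where winners pay their own bids, the payments in the first part of that proof become $\int S_h\,dx$. Since $t\,d_{h+1}+S_h\ge S_t$, every equilibrium of that auction obtains $\opt/2$. All three guarantees hold on the instances of Theorem~\ref{thm:main}, where every equilibrium of GSP with unrestricted bids can be arbitrarily inefficient.

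\begin{thebibliography}{99}

\bibitem[Aggarwal et al.(2019)]{abm}
G.~Aggarwal, A.~Badanidiyuru, and A.~Mehta. Autobidding with constraints. In {\em WINE}, 2019.

\bibitem[Aggarwal et al.(2024)]{survey}
G.~Aggarwal et al. Auto-bidding and auctions in online advertising: A survey. arXiv:2408.07685, 2024.

\bibitem[Anagnostides et al.(2026)]{anagnostides}
I.~Anagnostides, I.~Gemp, G.~Piliouras, and K.~Spendlove. Tight inapproximability for welfare-maximizing autobidding equilibria. arXiv:2602.09110, 2026.

\bibitem[Athey and Nekipelov(2011)]{athey}
S.~Athey and D.~Nekipelov. A structural model of sponsored search advertising auctions. Working paper, 2011.

\bibitem[Balseiro et al.(2021)]{robust}
S.~Balseiro, Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo. Robust auction design in the auto-bidding world. In {\em NeurIPS}, 2021.

\bibitem[Balseiro et al.(2023)]{bkk}
S.~Balseiro, C.~Kroer, and R.~Kumar. Contextual standard auctions with budgets: Revenue equivalence and efficiency guarantees. {\em Management Science}, 2023.

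\bibitem[Caragiannis et al.(2015)]{caragiannis}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme, and \'E.~Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. {\em Journal of Economic Theory}, 2015.

\bibitem[Conitzer et al.(2022)]{conitzer}
V.~Conitzer, C.~Kroer, E.~Sodomka, and N.~Stier-Moses. Multiplicative pacing equilibria in auction markets. {\em Operations Research}, 2022.

\bibitem[Deng et al.(2021)]{dmmz}
Y.~Deng, J.~Mao, V.~Mirrokni, and S.~Zuo. Towards efficient auctions in an auto-bidding world. In {\em WWW}, 2021.

\bibitem[Deng et al.(2022)]{fpa}
Y.~Deng, J.~Mao, V.~Mirrokni, H.~Zhang, and S.~Zuo. Efficiency of the first-price auction in the autobidding world. arXiv preprint, 2022.

\bibitem[Deng et al.(2023a)]{source}
Y.~Deng, M.~Mahdian, J.~Mao, V.~Mirrokni, H.~Zhang, and S.~Zuo. Efficiency of the generalized second-price auction for value maximizers. arXiv:2310.03105, 2023.

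\bibitem[Deng et al.(2023b)]{empirical}
Y.~Deng, J.~Mao, V.~Mirrokni, Y.~Teng, and S.~Zuo. Non-uniform bid-scaling and equilibria for different auctions: An empirical study. arXiv:2311.10679, 2023.

\bibitem[D\"utting et al.(2026)]{shopping}
P.~D\"utting, Y.~Li, R.~Paes Leme, K.~Spendlove, and Y.~Teng. Autobidding equilibria in sponsored shopping. arXiv:2602.21966, 2026.

\bibitem[Edelman et al.(2007)]{eos}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz. Internet advertising and the generalized second-price auction: Selling billions of dollars worth of keywords. {\em American Economic Review}, 2007.

\bibitem[Filos-Ratsikas et al.(2026)]{filos}
A.~Filos-Ratsikas, C.~Kokkalis, and M.~Latifian. Nash equilibria in auctions with pacing strategies: Complexity and inefficiency. arXiv:2609.34515, 2026.

\bibitem[Gomes and Sweeney(2014)]{gomes}
R.~Gomes and K.~Sweeney. Bayes--Nash equilibria of the generalized second-price auction. {\em Games and Economic Behavior}, 2014.

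\bibitem[Hashimoto(n.d.)]{hashimoto}
T.~Hashimoto. Equilibrium selection, inefficiency, and instability in internet advertising auctions. Working paper.

\bibitem[Li and Tang(2022)]{litang}
J.~Li and P.~Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: Theory and evidence from ROI-constrained online advertising markets. arXiv:2210.06107, 2022.

\bibitem[Liaw et al.(2023)]{liaw}
C.~Liaw, A.~Mehta, and A.~Perlroth. Efficiency of non-truthful auctions in auto-bidding: The power of randomization. In {\em WWW}, 2023.

\bibitem[Lucier et al.(2012)]{lucier}
B.~Lucier, R.~Paes Leme, and \'E.~Tardos. On revenue in the generalized second price auction. In {\em WWW}, 2012.

\bibitem[Varian(2007)]{varian}
H.~Varian. Position auctions. {\em International Journal of Industrial Organization}, 2007.

\end{thebibliography}

\end{document}
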